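# When Screening-Off Must Fail: A Complete No-Go Theorem for Monotone Causal Models

Claude

*Autonomous unpublished manuscript*

ABSTRACT

The *d*-separation criterion says when a causal graph forces a set of variables to screen-off one variable from another. We answer the opposite question: when do a graph and the signs of its arrows force screening-off to fail? We consider Markovian models with finitely many ordered states, positive probabilities, and strictly monotone influences. The number of states is not fixed in advance. In this setting, screening-off must fail precisely when there is an open path, all open paths have the same sign, and no arrow on an open path points upstream of the conditioning set. In every other case, we construct a model with all the prescribed arrows and signs in which screening-off holds exactly, for every value of the conditioning variables. The criterion can be checked in polynomial time. It settles, for these models, Sober and Steel's question of when an incomplete cause must fail to screen-off. It also identifies the graphs on which monotonicity guarantees faithfulness.

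- 1 *Introduction*
- 2 *Monotonicity, Non-degeneracy, and Open Paths*
- 3 *A No-Go Theorem for Arbitrary Causal Graphs*
- 4 *The Converse and its Consequences*
- 5 *Examples Illustrating the Theorems and their Limitations*
- 6 *Monotonicity and Faithfulness*
- *Appendix*

## 1 Introduction

Two trays of seeds sit in a greenhouse. The warmer it is, the more likely each tray is to sprout, and the temperature screens-off one tray from the other. The gardener has only an unreliable indicator light, which is more likely to be on when it is warmer. Can the light screen-off one tray from the other? It cannot. Whatever the light shows, some variation in temperature remains, and that variation pushes both trays in the same direction.

Now make the temperature an intermediate link. Switching on the heater warms the greenhouse, and warmth helps a tray to sprout. Can the light screen-off the heater from the tray? Again the light is an incomplete description of what matters, every influence is positive, and there is no second path to cancel the first. Yet this time the answer is yes (Section 5). We want a general principle that separates the two cases.

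Sober and Steel ([2013]) asked what must be assumed about causation to show that an incomplete cause fails to screen-off. They gave sufficient conditions for a composite cause and its components. Their central assumption, ordinal invariance, requires the omitted causes to move the two effects in a consistent direction. Results of this kind matter because they establish dependence without assuming *faithfulness*, the thesis that screening-off occurs only where *d*-separation requires it. Faithfulness holds for almost all parameter values (Meek [1995]), but that fact excludes no particular counterexample.

There is related work on signed graphs. Wellman ([1990]) defined the sign of an arrow by stochastic dominance, and Druzdzel and Henrion ([1993]) gave rules for propagating signs. Carter ([2022]) showed that those rules can fail for non-dichotomous variables. VanderWeele and Robins ([2009a], [2009b], [2010]) obtained weak inequalities for covariances when the relevant paths agree in sign, and conditional versions under further assumptions. For undirected graphs, faithfulness is known for positive dichotomous tree models (Becker *et al.* [2000]) and under total positivity (Fallat *et al.* [2017]). Vollmer *et al.* ([2026]) characterize cancellation in a class of continuous three-variable models.

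To our knowledge, no earlier result gives a necessary and sufficient condition for screening-off to be impossible in an arbitrary signed graph. Theorems 1 and 2 provide one. Theorem 2 is the harder half. To show that signs leave an association undetermined, one reversed inequality is enough. Screening-off requires an exact equation for *every* joint state of the conditioning variables, and we must solve all these equations without switching off any arrow.

## 2 Monotonicity, Non-degeneracy, and Open Paths

A *signed graph* is a finite directed acyclic graph $G$ in which each arrow is labelled $+$ or $-$. A *model* on $G$ gives each vertex $v$ a finite, totally ordered set of at least two states, together with a distribution satisfying the Markov condition:

$$Pr(x)=\prod_v Pr(x_v\mid x_{pa(v)}).$$

Here $pa(v)$ is the set of parents of $v$. We call the factors *kernels*, and we impose two conditions on them.

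**Non-degeneracy (n-D):** Every probability $Pr(x_v\mid x_{pa(v)})$ is positive.

**Strict monotonicity (s-M):** Let $u\to v$ be an arrow, and let $t$ be any state of $v$ except the lowest. For every setting of the other parents, the tail probability $Pr(x_v\ge t\mid x_{pa(v)})$ is strictly increasing in $x_u$ if the arrow is positive, and strictly decreasing if it is negative.

A model satisfying both is a *monotone model*. Condition s-M is the strict form of Wellman's definition. For dichotomous variables, it says that a cause raises (or lowers) the probability of its effect in every context.

Fix distinct vertices $A$ and $B$, and a set $S$ of other vertices. We say that $S$ *screens-off* $A$ from $B$ if

$$Pr(a,b\mid s)=Pr(a\mid s)\,Pr(b\mid s)\quad\text{for all } a,b,s.$$

A vertex is *upstream* if it has a directed path to $S$ that contains neither $A$ nor $B$. Members of $S$ count as upstream. We write $W$ for the set of upstream vertices.

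Paths never repeat a vertex. A *collider* on a path is an interior vertex at which two arrowheads of the path meet. A path between $A$ and $B$ is *open* if all its colliders are upstream and none of its non-colliders is in $S$. This is slightly narrower than the usual notion of a *d*-connecting path, but an open path exists precisely when $S$ does not *d*-separate $A$ from $B$ (Lemma 1 in the Appendix).

An open path is *exposed* if one of its arrows points to an upstream vertex. Otherwise it is *sheltered*. A sheltered path has no colliders, so it is either a causal chain or a pair of chains leaving a common cause. The *sign* of a path is the product of the signs of its arrows.

In the greenhouse, the temperature is upstream of the light. The path between the two trays is sheltered, since both its arrows point away from the temperature. The path from the heater to a tray is exposed.

## 3 A No-Go Theorem for Arbitrary Causal Graphs

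Write $a^+$ and $a^-$ for the highest and lowest states of $A$, and likewise for $B$.

**Theorem 1**

Suppose that there is an open path between $A$ and $B$, that every open path is sheltered, and that all open paths have the same sign $\sigma$. Then in every monotone model on $G$, and for every state $s$ of $S$,

$$\sigma\,\big[Pr(a^+,b^+\mid s)Pr(a^-,b^-\mid s)-Pr(a^+,b^-\mid s)Pr(a^-,b^+\mid s)\big]>0.$$

In particular, $S$ fails to screen-off $A$ from $B$.

The proofs of both our theorems are in the Appendix. The omitted causes may influence one another, and $S$ may contain their descendants, or descendants of $A$ and $B$. The proof reduces the conditioned model to a network of common causes that all act in one direction. It then applies Chebyshev's order inequality, as Sober and Steel do.

Their results are not special cases of ours. They need influence in only one context, whereas s-M asks for it in all contexts. On the other hand, their ordinal invariance condition compares all joint states of the omitted causes, whereas s-M concerns one arrow at a time.

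## 4 The Converse and its Consequences

**Theorem 2**

Suppose that some open path between $A$ and $B$ is exposed, or that two open paths have opposite signs. Then there is a monotone model on $G$ in which $S$ screens-off $A$ from $B$. In this model $A$ and $B$ are dichotomous, while the other variables may have more states.

The construction has three ingredients. First, noisy monotone kernels can mimic exact observation of the upstream variables, apart from independent residuals. Second, an exposed path can carry an additional dependence of either sign, which we balance against the sheltered paths. Third, the remaining errors depend on $s$ only through information that can be conveyed to $A$ and $B$. Small adjustments to their kernels then remove all these errors at once.

**Corollary 1 (Trichotomy)**

For any $G,A,B,S$, exactly one of the following holds:

- (i) There is no open path, and $S$ screens-off $A$ from $B$ in every monotone model.
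- (ii) The hypothesis of Theorem 1 holds, and $S$ does so in no monotone model.
- (iii) The hypothesis of Theorem 2 holds, and $S$ does so in some monotone models but not in others.

Which case obtains can be decided in polynomial time.

Case (i) is the soundness of *d*-separation (Pearl [2009], Theorem 1.2.4). For (iii), we still need a model in which screening-off fails. Among dichotomous models on a fixed graph, those with an independence not entailed by *d*-separation have Lebesgue measure zero (Meek [1995]). The monotone dichotomous models form a non-empty open set, so one of them will do. The claim about polynomial time is proved in the Appendix. □

We next return to several common causes of two effects, now allowing the causes to be related in any way.

**Corollary 2**

Let $G$ consist of an acyclic graph on $C_1,\dots,C_n$, together with arrows from every $C_i$ to each of two further vertices $E_1$ and $E_2$. Suppose that all arrows are positive, and let $S$ omit at least one $C_i$. The following are equivalent:

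- (i) $S$ fails to screen-off $E_1$ from $E_2$ in every monotone model.
- (ii) For each $v$ that belongs to $S$ or is an ancestor of $S$, the set $\{v\}\cup pa(v)$ contains at most one omitted cause.

Each omitted cause supplies a positive sheltered path, so only exposure matters. Two omitted causes in such a set give an exposed path, either through the arrow joining them or through their common child $v$. By Lemma 1, every exposed path requires such a pair. □

For example, $S$ must fail to screen-off if it omits just one cause, or if it is incomplete and contains all its own ancestors. But when $C_1\to C_2\to C_3$, the single cause $C_3$ can screen-off the effects, even though all three causes raise both effects directly.

**Corollary 3**

Every monotone model on $G$ is faithful if and only if each vertex has at most one parent and each vertex with a parent has at most one child.

If $A\to v\leftarrow B$, this path is exposed when $S=\{v\}$. If $A\to v\to B$ and $v$ has another child $z$, the chain is exposed when $S=\{z\}$. In either case, Theorem 2 gives an unfaithful model.

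If neither pattern occurs, two vertices are joined by at most one path, and it has no collider. An interior vertex that receives an arrow of this path has its only child on the path. So if the path is open, it is sheltered, and Theorem 1 applies. Faithfulness for sets follows, since two *d*-connected sets contain a *d*-connected pair. □

## 5 Examples Illustrating the Theorems and their Limitations

Let $A$ be the heater, $M$ the temperature, $B$ the sprouting, and $Z$ the light. The arrows are $A\to M$, $M\to B$, and $M\to Z$. Table 1 gives kernels that satisfy n-D and s-M with all signs positive.

**Table 1.** A noisy indicator of an intermediate link

| | $m=1$ | $m=2$ | $m=3$ | $m=4$ |
|---|---|---|---|---|
| $Pr(M=m\mid A=0)$ | 0.20 | 0.41 | 0.21 | 0.18 |
| $Pr(M=m\mid A=1)$ | 0.18 | 0.21 | 0.41 | 0.20 |
| $Pr(B=1\mid M=m)$ | 0.15 | 0.45 | 0.55 | 0.85 |
| $Pr(Z=1\mid M=m)$ | 0.1 | 0.2 | 0.8 | 0.9 |

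For both states of $A$, the probability that $B=1$ is $5/8$ given $Z=1$ and $3/8$ given $Z=0$. So the light screens-off the heater from the tray.

Table 2 describes a collider $A\to Z\leftarrow B$ with positive arrows.

**Table 2.** $18\times Pr(Z=z\mid A,B)$

| $(A,B)$ | $z=1$ | $z=2$ | $z=3$ | $z=4$ | $z=5$ |
|---|---|---|---|---|---|
| $(0,0)$ | 8 | 2 | 4 | 2 | 2 |
| $(0,1)$ | 4 | 4 | 2 | 4 | 4 |
| $(1,0)$ | 4 | 1 | 8 | 1 | 4 |
| $(1,1)$ | 2 | 2 | 4 | 2 | 8 |

Every non-trivial tail increases strictly with each cause. In each column, the outer entries have the same product as the inner ones. So the two independent causes remain independent given their common effect.

Our results have three limitations.

First, Theorem 2 needs freedom to choose the number of states. If the collider $Z$ were dichotomous and screened-off its two independent dichotomous causes, then

$$0=\mathrm{Cov}(A,B)=\mathrm{Cov}(A,Z)\,\mathrm{Cov}(B,Z)/\mathrm{Var}(Z),$$

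which s-M rules out. Knowing the number of states can therefore yield further no-go results.

Second, Theorem 1 needs the highest and lowest states that finiteness supplies. Let $A,U,e,e'$ be independent standard normal variables, and put $B=A+2U+e$ and $Z=B-U+e'$. The only path between $A$ and $B$ is the sheltered arrow $A\to B$. Yet $\mathrm{Cov}(A,B\mid Z)=1-1\cdot4/4=0$.

Third, $A$ and $B$ are single variables. We do not give a converse for two sets of variables.

## 6 Monotonicity and Faithfulness

Violations of faithfulness are often illustrated by two paths that cancel, or by a cause that helps in one context and harms in another. This may suggest that faithfulness is safe once both possibilities are excluded. Corollary 3 shows how little that exclusion guarantees. If the number of states is unknown, every graph with a collider has an unfaithful model in which all influences are strictly positive. These models are finely tuned, and one may have reason to think them improbable. Knowledge of the signs, however, cannot exclude them.

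Particular inferences fare better than the general principle. Suppose that we find that $S$ screens-off two variables, and that we accept the Markov condition, n-D, and s-M. We may then reject every signed graph described by Theorem 1, without any assumption about how nature selects parameters. Theorem 2 shows that this finding is logically compatible with every other signed graph. Together, the theorems say exactly how far one instance of screening-off can take us towards establishing causal completeness on these assumptions.

## Appendix: Proofs of Theorems 1 and 2

### Preliminaries

Vertices that are neither in $S\cup\{A,B\}$ nor ancestors of this set lie on no open path, and their kernels do not affect $Pr(a,b,s)$. We delete them. By symmetry, assume that $B$ is not an ancestor of $A$.

Put $H=W\setminus S$, and let $O$ consist of the vertices outside $W\cup\{A,B\}$. Parents of vertices in $W$ lie in $W\cup\{A,B\}$. Hence children of vertices in $O$ lie in $O\cup\{A,B\}$.

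A *route* is a directed path of positive length that ends at $A$ or $B$ and has all its interior vertices in $O$. Its first vertex *feeds* its last. Every vertex of $O$ feeds $A$ or $B$. A *fork* is a vertex of $H\cup O$ with routes to $A$ and to $B$ that share no other vertex. The sheltered paths are exactly these pairs of routes, together with the routes from $A$ to $B$.

Two distinct vertices of $H\cup\{A,B\}$ are *linked at* $v\in W$ if both belong to $\{v\}\cup pa(v)$. A *bridge* is a sequence $y_0,\dots,y_n$ of distinct vertices, with $n\ge1$, such that:

- consecutive vertices are linked, and $y_1,\dots,y_{n-1}\in H$;
- either $y_0=A$, or $y_0\in H$ has a route to $A$;
- either $y_n=B$, or $y_n\in H$ has a route to $B$.

These routes are the *arms* of the bridge. If there are two, we require them to be disjoint.

**Lemma 1**

- (i) An open path exists if and only if $S$ does not *d*-separate $A$ from $B$.
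- (ii) An exposed path exists if and only if a bridge exists. The bridge can then be chosen with its links at distinct vertices $v_1,\dots,v_n$.

*Proof.* (i) Every open path is *d*-connecting. Conversely, take a *d*-connecting path with the fewest colliders, and suppose that one of them is outside $W$. A directed path from that collider to $S$ meets $A$ or $B$ before it meets $S$. Say it meets $A$ first, and stop it there. Among its vertices on the original path, let $y$ be the one nearest to $B$ along that path. Replace the part between $A$ and $y$ by the directed segment from $y$ to $A$. This gives a *d*-connecting path with fewer colliders, a contradiction.

(ii) Given a bridge, take the arrows that witness its links. They all point into $W$, none leaves a member of $S$, and they connect $y_0$ to $y_n$. A path between $y_0$ and $y_n$ using these arrows, extended by the arms, is open and exposed.

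Conversely, take an exposed path. Each of its vertices in $O$ is a non-collider, and following the path's arrows from that vertex leads through $O$ to an endpoint. So its vertices in $W$ form a single non-empty segment. If the arrow on $A$'s side points into this segment, its tail is $A$, and we put $y_0=A$. Otherwise let $y_0$ be the first vertex of the segment. Define $y_n$ symmetrically.

The non-colliders from $y_0$ to $y_n$ form a bridge. Each link consists of one arrow, or of two arrows with a common head. Different links have different heads, since no $y_i$ is a collider. □

The next lemma is standard (compare Esary *et al.* [1967]).

**Lemma 2**

In a monotone model with all arrows positive, let $p$ and $q$ be non-decreasing functions of the variables.

- (i) If $u$ has no parents, then $\mathbb E[p\mid x_u]$ is non-decreasing. It is strictly increasing if $p$ is strictly increasing in $u$ or in a descendant of $u$.
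- (ii) $\mathrm{Cov}(p,q)\ge0$.

*Proof.* Sum out a childless vertex $v$. This preserves monotonicity, including strict monotonicity in any remaining variable. A function strictly increasing in $v$ becomes strictly increasing in each parent of $v$. Given all the other variables, the covariance of $p$ and $q$ is non-negative by Chebyshev's order inequality. Both claims follow by induction, using the law of total covariance for (ii). □

### Proof of Theorem 1

Reversing the order of $B$'s states if necessary, assume that $\sigma=+1$.

*Step 1: Aligning the forks.* Let $u$ be a fork, with routes $P$ and $Q$ forming a sheltered path. These routes have the same sign. For $y$ on $P\cup Q$, let $\pi(y)$ be the sign of the part from $u$ to $y$.

Any route from $u$ divides into segments that meet $P\cup Q$ exactly at their ends. We claim that a segment from $y$ to $y'$ has sign $\pi(y)\pi(y')$. If its ends lie on the same one of $P$ and $Q$, substitute the segment into that route. Otherwise, use $y$ as a fork, following its own route to one endpoint and crossing by the segment to reach the other. Each operation gives a sheltered path, and the positivity of that path proves the claim.

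Thus all routes from $u$ have the same sign. Reverse the order of $u$'s states if this sign is negative. After doing so for every fork, all routes from forks or from $A$ are positive.

*Step 2: Conditioning on $s$.* Divide $H$ into *clusters*, its connected components under linkage. A cluster is *attached* to $A$ or $B$ if one of its members is linked to that vertex. Since there is no bridge:

- (a) $A$ and $B$ are not linked, and no cluster is attached to both.
- (b) A cluster attached to one of $A,B$ does not feed the other.
- (c) No cluster has disjoint routes to $A$ and $B$.

In the kernel of a vertex of $W$, the variables outside $S$ are pairwise linked. So at $S=s$,

$$\prod_{v\in W}Pr(x_v\mid x_{pa(v)})=\kappa(a)\kappa'(b)\prod_{D}\pi_D(x_D).$$

Here $\kappa,\kappa'>0$, and $\pi_D$ is a positive probability distribution on the cluster $D$. It can depend on $a$ only if $D$ is attached to $A$, and on $b$ only if $D$ is attached to $B$.

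*Step 3: Summing out the non-forks.* A *unit* is either a single vertex of $O$ or a cluster that feeds $A$ or $B$. Some vertex lies on all routes from a given unit. For a vertex of $O$ this is trivial, and for a cluster it follows from (c) and Menger's theorem.

Call the last such vertex the unit's *gate*. A gate is $A$, $B$, or a fork. Otherwise Menger's theorem, applied to the gate's children, would supply a later one. Every fork is the gate of its own unit.

For $v$ a fork or an endpoint, let $T_v$ consist of $v$ and all units with gate $v$. An arrow from $T_v\setminus\{v\}$ into $O\cup\{A,B\}$ ends in $T_v$, because every route beginning with that arrow passes through $v$. So we can sum out each $T_v\setminus\{v\}$ separately. Clusters that feed neither endpoint sum to one.

When $v$ is a fork, the clusters in $T_v$ are unattached, by (b). Clusters in $T_A$ are not attached to $B$, and those in $T_B$ are not attached to $A$. Children of $A$ in $O$ lie in $T_B$. We therefore obtain

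$$Pr(a,b,s)=\kappa(a)\kappa'(b)\,\mathbb E[p_a\,q_{ab}].\tag{A.1}$$

The expectation is over a network on the forks whose distribution depends on neither $a$ nor $b$. The functions $p_a$ and $q_{ab}$ of the forks come from $T_A$ and $T_B$.

Suppose that $u$ is a fork or $A$, lies outside $T_v$, and has an arrow into $T_v\setminus H$. By Step 1, all directed paths from $u$ to $v$ through $T_v\cap O$ are positive. So their intermediate vertices can be reordered to make all their arrows positive. Condition on the remaining vertices of $T_v$, whose distribution does not depend on $x_u$, and apply Lemma 2(i) to each tail of $v$'s kernel. This shows that:

- The fork network is a monotone model with positive arrows.
- The functions $p_{a^+}$ and $q_{ab^+}$ are non-decreasing in the forks, while $p_{a^-}$ and $q_{ab^-}$ are non-increasing. Each is strictly monotone in every fork with an arrow into the corresponding set $T_A\setminus H$ or $T_B\setminus H$.
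- We have $q_{a^+b^+}\ge q_{a^-b^+}$ and $q_{a^-b^-}\ge q_{a^+b^-}$, strictly if $A$ feeds $B$.

*Step 4: The inequality.* Lemma 2(ii) now gives

$$\begin{aligned}\mathbb E[p_{a^+}q_{a^+b^+}]\,\mathbb E[p_{a^-}q_{a^-b^-}]&\ge \mathbb Ep_{a^+}\,\mathbb Ep_{a^-}\,\mathbb Eq_{a^+b^+}\,\mathbb Eq_{a^-b^-}\\&\ge \mathbb Ep_{a^+}\,\mathbb Ep_{a^-}\,\mathbb Eq_{a^-b^+}\,\mathbb Eq_{a^+b^-}\\&\ge \mathbb E[p_{a^+}q_{a^+b^-}]\,\mathbb E[p_{a^-}q_{a^-b^+}].\end{aligned}$$

If $A$ feeds $B$, the second inequality is strict. Otherwise there is a fork. Let $u$ be the first fork in a topological order. By Lemma 2(i), the conditional expectations of $p_{a^+}$ and $q_{a^+b^+}$ given $x_u$ are strictly increasing. Their conditional covariance is non-negative by Lemma 2(ii). So the first inequality is strict. Equation (A.1) completes the proof. □

### Proof of the polynomial-time claim

Testing *d*-separation takes polynomial time. The absence of a bridge is equivalent to (a)–(c). These conditions, and the property of being a fork, can be checked by reachability tests with at most one vertex deleted.

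By Step 1, all sheltered paths have sign $\sigma$ precisely when two conditions hold. All routes from $A$ must have sign $\sigma$. For each fork, the routes to $A$ must share one sign and the routes to $B$ must share one sign, with product $\sigma$. The signs of routes from every vertex can be computed in reverse topological order. □

### Proof of Theorem 2

We use a version of the classical theorem on positive quadrature (Tchakaloff [1957]).

**Lemma 3**

Let $\mathcal F$ be a finite-dimensional space of continuous functions on $\mathbb R$ that contains the constants and whose members are integrable under the standard normal law. There are arbitrarily many pairwise disjoint finite sets $\Xi\subset\mathbb R$ with the following properties. No non-zero member of $\mathcal F$ vanishes on $\Xi$, and some distribution with support $\Xi$ gives every member of $\mathcal F$ its standard normal expectation.

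*Proof.* Let $\mathbf f(x)$ list the values of a basis at $x$, and let $\mathbf m$ be its normal expectation. Then $\mathbf m$ is interior to the convex cone generated by $\mathbf f(\mathbb R)$. Otherwise a separating hyperplane would give a non-zero $f\ge0$ with expectation at most zero.

Surround $\mathbf m$ by a simplex inside the cone. Its vertices use only finitely many generators, so $\mathbf m$ is interior to the cone generated by $\mathbf f(\Xi)$ for some finite $\Xi$. This remains true when the points of $\Xi$ move slightly, which gives disjoint choices. Subtracting a small multiple of $\sum_{x\in\Xi}\mathbf f(x)$ from $\mathbf m$ shows that all weights can be positive. □

One of three situations obtains:

- (I) There is no sheltered path.
- (II) There are sheltered paths of both signs.
- (III) Sheltered paths exist, all of sign $\sigma$, and there is a bridge.

In (III), fix a bridge as in Lemma 1. In (I) and (II), omit everything below that concerns the bridge, and put $\Gamma=1$.

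Give $A$ and $B$ the states $\pm1$. Write $\alpha=\varepsilon a$ and $\beta=\varepsilon b$, where $\varepsilon\in(0,1]$ will be chosen last. All states will be real numbers. A *coin* is a random variable with values $\pm1$. We use repeatedly the fact that n-D and s-M survive small changes to a kernel.

#### Step 1: Upstream kernels

*Signals and records.* For each $u\in H$, designate one of its children in $W$. For $u\in W$, let $k_u$ count its undesignated children in $W$.

Each $v\in W$ will have a *record* in a finite ordered set $R_v$. To generate it, $v$ first draws independent *signals*, one from each parent $u$. If $v$ is $u$'s designated child, the signal lies in $R_u$ and has a positive, strictly monotone kernel $\lambda_u(\cdot\mid x_u)$, chosen below. Otherwise the signal is a coin $\omega$ with probabilities $e^{\omega x_u}/(2\cosh x_u)$.

Order the vectors of signals coordinatewise, reversing the coordinates that belong to negative arrows. List the least vector, then the non-extreme vectors in an order extending this partial order, then the same non-extreme vectors again, and finally the greatest vector. If $v$ has no parents, the list has one entry.

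The record consists of the position of the signal vector in this list, chosen fairly if there are two positions, followed by an independent fair coin $\chi_v$. Number the records lexicographically. A record determines its signals, and $|R_v|$ depends only on the graph and the designations.

Each non-trivial tail of the position is a non-decreasing function of the signal vector. Either it is $0$ at the least vector and at least $1/2$ elsewhere, or it is $1$ at the greatest vector and at most $1/2$ elsewhere. So it depends on every coordinate. Since the signals are independent, positive, and strictly monotone, the record satisfies n-D and s-M.

*Provisional kernels.* For $v\in S$, the state is the record. To define the states in $H$, put

$$N=2\prod_{v\in W}|R_v|(k_v+1).$$

A *tag* is a vector $(\rho,\rho',\zeta_1,\dots,\zeta_N)\in\{\pm1\}^{N+2}$. We call the $\zeta_i$ *labels*. Apply Lemma 3 to the span of the functions $\xi^ie^{j\xi}$, for integers $0\le i\le2N$ and $|j|\le|W|$, taking one set for each tag. Let $\Xi$ be the union of these sets and $\nu$ the average of their distributions. Fix $L>\operatorname{diam}\Xi$.

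The state of $u\in H$ is $x_u=Lr+\xi$, where $r$ is its record. Given $r$, draw $\xi\in\Xi$ with probability proportional to $\nu(\xi)(2\cosh x_u)^{k_u}$. The state determines the tag. By the quadrature identities, the tag is uniform given $r$. Tails of $x_u$ are fixed mixtures of consecutive tails of the record, so s-M holds.

*The bridge.* Write $\rho,\rho'$ for the first two tag entries of $y_0$, and $\bar\rho$ for the first tag entry of $y_n$, when these vertices are in $H$. Let $\eta=\pm1$ be a sign to be chosen in Step 3. For $0<i<n$, let $t_i$ be the vector of the first two tag entries of $y_i$. Put

$$t_0=\begin{cases}(\rho,\ \eta+\rho')&\text{if }y_0\in H,\\(\alpha,\ \eta)&\text{if }y_0=A,\end{cases}\qquad t_n=\begin{cases}(1,\bar\rho)&\text{if }y_n\in H,\\(1,\beta)&\text{if }y_n=B.\end{cases}$$

Multiply the kernel of $v_i$ by

$$\Gamma_i=1+\delta_i\chi_{v_i}\,(t_{i-1}\cdot t_i).$$

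Summing over $\chi_{v_i}$ shows that the kernel remains normalized. For small $\delta_i>0$, it satisfies n-D and s-M for every $\varepsilon\in[0,1]$. Call the resulting kernels $K_v^0$.

Average $\prod_i\Gamma_i$ over independent uniform $t_1,\dots,t_{n-1}$. A term using some but not all of the $\delta_i$ contains an interior $t_i$ exactly once, and so vanishes. What remains is

$$\Gamma=1+d\,(t_0\cdot t_n),\qquad d=\delta\chi,\quad\delta=\prod_i\delta_i,\quad\chi=\prod_i\chi_{v_i}.$$

Parity perturbations of this kind are used, for a different purpose, by Evans ([2018]).

*Mimicking exact signals.* For $u\in H$, let $\mathcal F_u$ be the span of the functions

$$x^ie^{jx}(2\cosh x)^{-k_u}\,\mathbf 1[\text{the tag of }x\text{ is }\tau],\qquad 0\le i\le2N,\quad|j|\le k_u.$$

This space contains the constants. By Lemma 3, no non-zero member vanishes on all the states with a given record.

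For a signal kernel $\lambda$, let $T_\lambda$ send a vector $\pi$, indexed by the states of $u$, to the numbers $\sum_x\pi(x)\lambda(r\mid x)F(x)$. Here $r$ ranges over $R_u$ and $F$ over a basis of $\mathcal F_u$. If $\lambda^0$ reports the record exactly, then $T_{\lambda^0}$ is onto. So for $\lambda$ near $\lambda^0$, the map $T_\lambda$ has a uniformly bounded right inverse $T_\lambda^+$.

Obtain $\lambda_u$ by mixing $\lambda^0$ with a small amount of any positive, strictly monotone kernel. Then $\lambda_u$ is itself positive and strictly monotone. For each state of the parents, put

$$K_u=K_u^0+T_{\lambda_u}^+(T_{\lambda^0}-T_{\lambda_u})K_u^0.$$

For every $r\in R_u$ and $F\in\mathcal F_u$, this gives

$$\sum_xK_u(x\mid x_{pa(u)})\lambda_u(r\mid x)F(x)=\sum_{x\text{ with record }r}K_u^0(x\mid x_{pa(u)})F(x).\tag{A.2}$$

Taking $F=1$ and summing over $r$ shows that $K_u$ is normalized. If $\lambda_u$ is close enough to $\lambda^0$, then $K_u$ satisfies n-D and s-M for all $\varepsilon\in[0,1]$. For $v\in S$, put $K_v=K_v^0$.

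We make these choices in topological order. At each vertex, we choose its $\delta_i$, if it has one, before its outgoing signal kernel.

*The effect of conditioning.* Fix $s$. Let $F$ be a polynomial of degree at most $2N$ in each $x_u$, $u\in H$. Its coefficients may depend on the tags, but not on $t_1,\dots,t_{n-1}$. We claim that

$$\sum_{x_H}F\prod_{v\in W}K_v=\kappa_s(a)\kappa_s'(b)\,\mathbb E_s[\Gamma F],\tag{A.3}$$

where $\kappa_s,\kappa_s'>0$. Under $\mathbb E_s$, the $x_u$ are independent normal variables with variance one and certain means $\mu_u(s)$. The tags are uniform and independent of one another and of these variables.

To prove this, work through $H$ in reverse topological order. On reaching $u$, each of its children in $W$ has its provisional kernel and a record fixed by $s$. The designated child therefore contributes $\lambda_u(r\mid x_u)$ for a fixed $r=r_u(s)$. The other children contribute $e^{jx_u}(2\cosh x_u)^{-k_u}$, where $j=j_u(s)$ is the sum of their signals. The bridge factors depend on $x_u$ only through its tag. So (A.2) replaces $K_u\lambda_u$ by $K_u^0$, restricted to the record $r_u(s)$.

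At the end all records, and hence $\chi$, are fixed by $s$. Apart from the bridge factors, the weight of $\xi_u$ is proportional to $\nu(\xi_u)e^{j_u\xi_u}$. The quadrature identities turn this into a normal law for $x_u$ with mean $\mu_u=Lr_u+j_u$. The signals from $A$ and $B$ supply $\kappa_s$ and $\kappa_s'$. This proves (A.3).

For $u\in S$, put $\mu_u(s)=x_u$. The vector consisting of $(\mu_u)_{u\in W}$ and $\chi$ takes at most $N$ values. Normal expectation maps $x^i$ to a monic polynomial of degree $i$ in the mean. Interpolation therefore gives:

(∗) For $Y\subseteq W$, every function of $(\mu_u(s))_{u\in Y}$ equals $\mathbb E_s[p]$ for a polynomial $p$ in $(x_u)_{u\in Y}$ of degree less than $N$ in each variable. We can choose $p$ to depend linearly on the function.

#### Step 2: The remaining kernels

Give each vertex $u\ne B$ the *score* $\tilde x_u=x_u$, with two exceptions. Put $\tilde x_A=\alpha$. For an end $u$ of the bridge that lies in $H$, put $\tilde x_u=x_u+c\rho_u$, where $\rho_u$ is its first tag entry. Fix $c>0$ small enough that scores increase strictly with states.

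For $v\in O\cup\{A,B\}$, put

$$m_v=\sum_{u\in pa(v)}w_{uv}\tilde x_u,$$

where each coefficient $w_{uv}$ will have the sign of its arrow.

A vertex $o\in O$ has a tag consisting of $N$ independent fair labels, an *$A$-copy*, and a *$B$-copy*. The $A$-copy reports a list: the states of $o$'s parents in $W$, and the labels and $A$-copies of its parents in $O$. The $B$-copy reports the corresponding list with $B$-copies. If $A$ is a parent, this second list also includes a fresh coin with mean $\alpha$. Independently, each copy is exact with probability $\ell_o$ and is otherwise uniform over all possible lists.

Apply Lemma 3 to the polynomials of degree at most four, obtaining a distribution $\nu_\tau$ for each tag $\tau$. The states of $o$ are the points in their disjoint supports. Given its tag and its parents, draw $x_o$ with probabilities

$$\nu_\tau(x)\left[1+m_ox+\tfrac12m_o^2(x^2-1)\right].$$

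These sum to one and give mean $m_o$ and variance one.

When $\ell_o=0$, each non-trivial tail has positive derivative in $m_o$ at zero, because the average of the $\nu_\tau$ has mean zero. So there is a $w^*>0$, depending only on the state sets and scores, such that n-D and s-M hold whenever $0<|w_{uv}|\le w^*$ and the signs are correct.

Once the coefficients are fixed, both conditions persist for small $\ell_o>0$, simultaneously for all $\varepsilon\in(0,1]$. For parents other than $A$ this follows by compactness. For $A$, the tails are polynomials in $\alpha$ whose derivatives are bounded away from zero on $[-1,1]$ when $\ell_o=0$.

*Conveying information.* Let $f$ be a function of the states of vertices in $W$ that feed $A$ and the labels of vertices in $O$ that feed $A$. There is a function $\hat f$ of $A$'s parents whose expectation, given $x_W$ and all labels, is $f$.

To construct it, take the vertices of $O$ that feed $A$ in topological order. The noise matrix of each copy is invertible, since $\ell_o>0$. We can therefore replace dependence on the copied list by dependence on the copy, preserving conditional expectation. At the end, only items belonging to parents of $A$ remain. The map $f\mapsto\hat f$ is linear.

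Define $\hat g$ from $g$ in the same way for $B$. If $A$ feeds $B$, we also allow $g$ to be affine in $\alpha$. When $A$ is not a parent of $B$, first replace $\alpha$ by the coin at one of $A$'s children in $O$. Given $x_W$, $a$, and the labels, $\hat f$ and $\hat g$ are independent.

Finally, put

$$Pr(a\mid x_{pa(A)})=\tfrac12[1+\alpha(m_A+\hat f)],\qquad Pr(b\mid x_{pa(B)})=\tfrac12[1+\beta(m_B+\hat g)].$$

These kernels satisfy s-M whenever $f$, $g$, and the slope of $g$ in $\alpha$ are below a bound independent of $\varepsilon$. They satisfy n-D when $\varepsilon$ is also small.

*The joint distribution.* Let $I_u$ be the sum, over routes from $u$ to $A$, of the products of their coefficients. Define $J_u$ likewise for routes to $B$, and put

$$\gamma=J_A,\qquad\phi=\sum_{u\in W}I_u\tilde x_u,\qquad\psi=\sum_{u\in W}J_u\tilde x_u+\gamma\alpha.$$

Tags in $O$ depend on earlier states in $O$ only through their tags. So given all the tags, the residuals $x_o-m_o$ have mean zero and variance one, and are uncorrelated. Moreover,

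$$m_A=\phi+\sum_{o\in O}I_o(x_o-m_o),\qquad m_B=\psi+\sum_{o\in O}J_o(x_o-m_o).$$

Summing out $O$ and applying (A.3) gives $Pr(a,b,s)=\tfrac14\kappa_s(a)\kappa_s'(b)Z_s(\alpha,\beta)$, where

$$Z_s=\mathbb E_s\Big[\Gamma\Big\{(1+\alpha(\phi+f))(1+\beta(\psi+g))+\alpha\beta\sum_{o\in O}I_oJ_o\Big\}\Big].\tag{A.4}$$

Here $\mathbb E_s$ also averages over the labels in $O$. Every $f$ and $g$ used below has degree less than $N$ in each $x_u$, so (A.3) applies.

For a smooth function $Z$ that is positive near the origin, define

$$\Lambda_\varepsilon[Z]=\frac1{4\varepsilon^2}\log\frac{Z(\varepsilon,\varepsilon)Z(-\varepsilon,-\varepsilon)}{Z(\varepsilon,-\varepsilon)Z(-\varepsilon,\varepsilon)}.$$

This is the average of $\partial_\alpha\partial_\beta\log Z$ over $[-\varepsilon,\varepsilon]^2$, so it extends smoothly to $\varepsilon=0$. Screening-off holds precisely when $\Lambda_\varepsilon[Z_s]=0$ for every $s$.

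#### Step 3: Balancing the leading term

Set $f=g=0$, and let $\Theta=\Lambda_0[Z_s]$. In (A.4), we may replace $(1+\alpha\phi)(1+\beta\psi)$ by $e^{\alpha\phi+\beta\psi}$ without changing the coefficients of $1$, $\alpha$, $\beta$, and $\alpha\beta$. The normal variables and the tags then contribute separate factors. In (I) and (II), this gives

$$\Theta=\gamma+\sum_{u\in H\cup O}I_uJ_u.\tag{A.5}$$

In (III), put $U=\alpha$ if $y_0=A$, and $U=c(\alpha I_{y_0}+\beta J_{y_0})$ otherwise. Put $U'=\beta$ if $y_n=B$, and $U'=c(\alpha I_{y_n}+\beta J_{y_n})$ otherwise. When both ends lie in $H$, the tags contribute

$$\cosh U\cosh U'\,[1+d(\tanh U+\eta\tanh U')].$$

For an end equal to $A$ or $B$, omit its cosh factor and replace its tanh by the identity. So in (III), we must add to (A.5) the quantity

$$c^2\sum_{u\in\{y_0,y_n\}\cap H}I_uJ_u\;-\;\tfrac12\delta^2\,\partial_\alpha\partial_\beta(U+\eta U')^2.\tag{A.6}$$

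In every situation, $\Theta$ is a polynomial in the coefficients that *does not depend on $s$*. We now make it zero.

In (I) it is already zero. Otherwise, temporarily give magnitude $w^*$ to the coefficients on one sheltered path and set all others to zero. Then (A.5) is the product of the coefficients on that path. In (II), this yields both signs for $\Theta$.

In (III), it yields the sign $\sigma$, provided that $\delta$ was chosen small enough in Step 1. This is permissible because $c$ and $w^*$ do not depend on the $\delta_i$ or the $\lambda_u$. Next, use non-zero coefficients only on the arms of the bridge. The arms are disjoint, so (A.5) and the first term of (A.6) vanish. The remaining term is non-zero, and its sign is $-\eta$ times the product of the signs of the arms. Choose $\eta$ to make this sign $-\sigma$.

The permitted coefficient vectors form a convex set, and the temporary choices lie in its closure. By continuity, some permitted vector gives $\Theta=0$. Fix that vector, and then fix the $\ell_o$.

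#### Step 4: Removing the remaining errors

*Case 1: There is a fork $u$.* Let $Y$ consist of the vertices of $W$ that feed $A$ or $B$. Let $\mathcal E$ be the space of functions of $s$ determined by $(\mu_y)_{y\in Y}$, together with $\chi$ if the bridge has an end in $H$.

By (A.4), the function $s\mapsto\Lambda_\varepsilon[Z_s]$ lies in $\mathcal E$. When the ends of the bridge are $A$ and $B$, this uses the fact that $\Gamma=1+d(\alpha+\eta\beta)$ factors out and that $\Lambda_\varepsilon[\Gamma]$ depends on $d$ only through $d^2$.

Let $\Gamma_0$ be $\Gamma$ at $\alpha=\beta=0$. The space $\mathcal E$ has a basis

$$e_i(s)=\mathbb E_s[\Gamma_0p_iq_i],\qquad 1\le i\le M\le N,$$

where $p_i$ involves only vertices feeding $A$, $q_i$ involves only vertices feeding $B$, and neither involves labels. To see this, split $Y$ into the vertices that feed $A$ and the rest. Applying (∗) to each part gives the indicator of any value of $(\mu_y)_{y\in Y}$. To obtain its product with $\chi$, up to a non-zero constant, multiply $p_i$ by $\rho$ or $q_i$ by $\bar\rho$. This works because $\mathbb E_s[\Gamma_0\rho]=d$ and $\mathbb E_s[\Gamma_0\bar\rho]=\eta d$.

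Using the labels of $u$, put

$$f=\sum_{i=1}^M\theta_i\zeta_ip_i,\qquad g=\theta_0\sum_{i=1}^M\zeta_iq_i,$$

where $\theta_0>0$ is fixed and small enough for s-M. Averaging over the labels shows that these choices add exactly $\alpha\beta\theta_0\sum_i\theta_i\mathbb E_s[\Gamma p_iq_i]$ to $Z_s$. Hence

$$\Lambda_0[Z_s]=\theta_0\sum_{i=1}^M\theta_ie_i(s).$$

This is a linear isomorphism from $\mathbb R^M$ onto $\mathcal E$. The implicit function theorem gives $\theta_1,\dots,\theta_M$, tending to zero with $\varepsilon$, for which $\Lambda_\varepsilon[Z_s]=0$ for all $s$.

*Case 2: There is no fork.* Then no vertex of $H\cup O$ feeds both endpoints, since the last common vertex of two such routes would be a fork. In (I) and (II), we have $\gamma=\Theta=0$. So with $f=g=0$, (A.4) is a function of $\alpha$ times a function of $\beta$, and we are done.

In (III), $A$ feeds $B$, and $\gamma\ne0$ because all routes from $A$ have the same sign. Put $h=cI_{y_0}$, or $h=1$ if $y_0=A$. Put $h'=cJ_{y_n}$, or $h'=1$ if $y_n=B$. The equation $\Theta=0$ reads

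$$\gamma=\eta\delta^2hh',\tag{A.7}$$

so $h$ and $h'$ are non-zero.

Take $g=\alpha q$. If $y_0\in H$, take $f=p_1\rho+p_2\rho'$, and otherwise take $f=0$. Write $\mu=\sum_{u\in W}I_u\mu_u$ and $\mu'=\sum_{u\in W}J_u\mu_u$. By (∗), we can choose the polynomials so that $f_j=\mathbb E_sp_j$ is any function of $\mu$ and $g_1=\mathbb E_sq$ is any function of $\mu'$. Put

$$P=1+\alpha\mu,\qquad Q=1+\beta\mu'+(\gamma+g_1)\alpha\beta.$$

The two sides involve disjoint sets of normal variables, so (A.4) can be evaluated directly. There are four possibilities.

(a) *$y_0=A$ and $y_n=B$.* Here $Z_s=PQ[1+d(\alpha+\eta\beta)]$. So $\Lambda_\varepsilon[Z_s]$ depends only on $\varepsilon$, $\mu'$, and $g_1$. By (A.7), it equals $g_1$ at $\varepsilon=0$. For each value of $\mu'$, the implicit function theorem supplies a $g_1$ that makes it vanish.

(b) *$y_0\in H$ and $y_n=B$.* Here $Z_s=QR$, where

$$R=(1+d\eta\beta)P+d\alpha(h+f_1+f_2\beta).$$

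We have $\Lambda_0[Q]=\gamma+g_1$ and $\Lambda_0[R]=-\gamma+df_2-\eta\delta^2f_1$. For each $\mu'$, solve $\Lambda_\varepsilon[Q]=\gamma$ for $g_1$. For each $\mu$, solve the two equations $\Lambda_\varepsilon[R]=-\gamma$, with $d=\pm\delta$, for $(f_1,f_2)$. Both Jacobians are invertible at zero.

(c) *$y_0=A$ and $y_n\in H$.* Here $Z_s=P[(1+d\alpha)Q+d\eta h'\beta]$. Since $\alpha^2=\varepsilon^2$, this equals

$$P(1+d\alpha)\left[1+\beta\mu'+\frac{d\eta h'\beta}{1-\delta^2\varepsilon^2}+\alpha\beta\Big(\gamma+g_1-\frac{\gamma}{1-\delta^2\varepsilon^2}\Big)\right].$$

Choose the constant $g_1$ that removes the last term. Then $Z_s$ factorizes.

(d) *Both ends lie in $H$.* Set $g_1=0$. Then

$$Z_s=[P+d\alpha(h+f_1)]\,[1+\beta(\mu'+\Psi(\alpha))],\qquad\Psi(\alpha)=\gamma\alpha+\frac{dh'(\eta P+f_2\alpha)}{P+d\alpha(h+f_1)}.$$

We need $[\Psi(\varepsilon)-\Psi(-\varepsilon)]/(2\varepsilon)=0$. This expression does not involve $\mu'$. It extends smoothly to $\varepsilon=0$, where it equals $h'(df_2-\eta\delta^2f_1)$. For each $\mu$, solve the two equations with $d=\pm\delta$ as in (b).

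There are only finitely many values of $\mu$ and $\mu'$, and all these solutions tend to zero with $\varepsilon$. In both cases, therefore, a sufficiently small $\varepsilon>0$ gives a model satisfying n-D and s-M in which $S$ screens-off $A$ from $B$. □

## References

Becker, A., Geiger, D. and Meek, C. [2000]: 'Perfect Tree-Like Markovian Distributions', *Proceedings of the Sixteenth Conference on Uncertainty in Artificial Intelligence*, pp. 19–23.

Carter, J. S. [2022]: 'A Note on Incorrect Inferences in Non-binary Qualitative Probabilistic Networks', arXiv:2208.09344.

Druzdzel, M. J. and Henrion, M. [1993]: 'Efficient Reasoning in Qualitative Probabilistic Networks', *Proceedings of the Eleventh National Conference on Artificial Intelligence*, pp. 548–53.

Esary, J. D., Proschan, F. and Walkup, D. W. [1967]: 'Association of Random Variables, with Applications', *Annals of Mathematical Statistics*, **38**, pp. 1466–74.

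Evans, R. J. [2018]: 'Margins of Discrete Bayesian Networks', *Annals of Statistics*, **46**, pp. 2623–56.

Fallat, S., Lauritzen, S., Sadeghi, K., Uhler, C., Wermuth, N. and Zwiernik, P. [2017]: 'Total Positivity in Markov Structures', *Annals of Statistics*, **45**, pp. 1152–84.

Meek, C. [1995]: 'Strong Completeness and Faithfulness in Bayesian Networks', *Proceedings of the Eleventh Conference on Uncertainty in Artificial Intelligence*, pp. 411–18.

Pearl, J. [2009]: *Causality: Models, Reasoning, and Inference*, second edition, Cambridge: Cambridge University Press.

Sober, E. and Steel, M. [2013]: 'Screening-Off and Causal Incompleteness: A No-Go Theorem', *British Journal for the Philosophy of Science*, **64**, pp. 513–50.

Tchakaloff, V. [1957]: 'Formules de cubatures mécaniques à coefficients non négatifs', *Bulletin des Sciences Mathématiques*, **81**, pp. 123–34.

VanderWeele, T. J. and Robins, J. M. [2009a]: 'Properties of Monotonic Effects on Directed Acyclic Graphs', *Journal of Machine Learning Research*, **10**, pp. 699–718.

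VanderWeele, T. J. and Robins, J. M. [2009b]: 'Minimal Sufficient Causation and Directed Acyclic Graphs', *Annals of Statistics*, **37**, pp. 1437–65.

VanderWeele, T. J. and Robins, J. M. [2010]: 'Signed Directed Acyclic Graphs for Causal Inference', *Journal of the Royal Statistical Society B*, **72**, pp. 111–27.

Vollmer, S., Bazaluk, B., Markham, A., Reisach, A. G., Gresele, L. and Weichwald, S. [2026]: 'Nonparametric Faithfulness Violations Due to Cancellations of Directed Paths', arXiv:2612.35099.

Wellman, M. P. [1990]: 'Fundamental Concepts of Qualitative Probabilistic Networks', *Artificial Intelligence*, **44**, pp. 257–303.
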